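\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title{How many L2 fits does a sparse solution need?\\
Lower bounds for corrected projections on every dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Corrected Projections Algorithm (CPA) uses one L2 regularized fit to
decide which $k$ of $M$ atoms generated $T$ observations of dimension $N$.
We prove a limit on the sparsity of its output, before thresholding, that
holds for every dictionary and all regularization constants. If $L$ passes
of CPA concentrate the presence parameters on the active set for most
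active sets, and $2^L\le\frac15\log(M/k)$, then $NT$ is at least of order
$2^Lk(M/k)^{1/2^L}$. For bounded $T$, random dictionaries with tuned
regularization attain this bound up to a constant factor. One pass on one
observation can therefore handle on the order of $N^2/k$ atoms and no more.
We construct dictionaries of this size on which the output is exactly
binary for every orthogonal active set and almost all amplitudes. With one
observation and $N=Ck\log(M/k)\le M$, for a large constant $C$, the number
of tuned passes needed to estimate all $k$-sparse vectors with relative
error $1/4$ is $\log_2\log(M/k)+O(1)$. At that dimension, iteratively
reweighted least squares for the L1 norm, started from uniform weights,
needs $\Omega(\log(M/k)/\log\log(M/k))$ iterations on every dictionary.
\end{abstract}

\section{Introduction}

Sparse solutions of underdetermined linear systems are usually computed by
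iterative methods, while an L2 penalty gives a solution in closed form.
The Corrected Projections Algorithm or CPA \cite{OL,Ota} aims to obtain the
first from the second. It scales each atom by its projection on the signal
and fits one presence parameter per atom. Otazu \cite{Ota} showed that these
parameters are exactly $1$ on the active atoms and $0$ elsewhere if the
active atoms are orthogonal and the fit has a unique solution. Uniqueness
requires $M\le NT$. For larger dictionaries he added an L2 penalty and
argued geometrically that the solution remains near the sparsest one. He
also gave $N>4k^2\log M$ as a condition for the average active parameter to
exceed every inactive one. This raises two questions. How large can the
dictionary be if the output itself is to be nearly sparse? And how much is
gained by repeating the correction?

Repeating it on a single observation gives the FOCUSS algorithm \cite{GR},
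a form of iteratively reweighted least squares (IRLS). Local convergence
rates are known for these methods \cite{GR,DDFG,XHC}. For the L1 version
there are examples of failure \cite{ABH}, and there is a global rate whose
dependence on the dimension is supported by experiments with an adversarial
initialization \cite{KMS}. A hard example leaves open that a better
dictionary or better parameters would work in a few steps. We know of no
earlier bound on the number of steps that excludes this. The closest results
valid for all matrices are the rank bounds of Welch and Alon
\cite{Wel,Alo}, which correspond to $k=1$, and Gluskin's bound \cite{Glu}:
for fixed $2\le q<\infty$, a linear subspace that approximates all
$k$-sparse sign vectors with small relative $\ell_q$ error has dimension at
least of order $k(M/k)^{2/q}$. The outputs of CPA are built from products
of several different vectors that depend on the signal, so a nonlinear
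bound is needed.

In this contribution we prove such a bound for arbitrary polynomial maps.
For CPA with a bounded number of observations it gives the optimal order of
the dimension: $\sqrt{kM}$ for one pass, $k^{3/4}M^{1/4}$ for two, and so on
down to $k\log(M/k)$.

In section \ref{sec:cpa} we state the problem, and in section
\ref{sec:lower} we prove the lower bounds. In section \ref{sec:upper} we
give dictionaries that attain them. In section \ref{sec:irls} we treat two
other forms of IRLS.

\section{Corrected projections in one or several passes}\label{sec:cpa}

\subsection{Problem statement}

The dictionary is an $N$ by $M$ matrix $B$ with columns $b_1,\dots,b_M$. An
active set $S$ of $k$ atoms generates the observations
\[
y(t)=\sum_{i\in S}x_i(t)\,b_i,\qquad t=1,\dots,T,
\]
which we stack into a vector $Y\in\R^{NT}$. We write $|\cdot|$ for the
Euclidean norm of a vector or the size of a set, $\|\cdot\|$ for the
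operator norm, and $1_S$ for the indicator of $S$. Logarithms are natural
unless a base is shown, and $C$ denotes a sufficiently large absolute
constant.

CPA starts from the rough estimates $a^{(0)}_j(t)=b_j\cdot y(t)$. Pass
number $l$ computes presence parameters and corrected amplitudes:
\begin{align}
\theta^{(l)}&=\arg\min_\theta\ \sum_{t=1}^T
\Big|y(t)-\sum_{j=1}^M\theta_j\,a^{(l-1)}_j(t)\,b_j\Big|^2
+\lambda_l|\theta|^2,\label{eq:pass}\\
a^{(l)}_j(t)&=\theta^{(l)}_j\,a^{(l-1)}_j(t).\label{eq:correct}
\end{align}
Here $\lambda_l\ge0$, and for $\lambda_l=0$ we take the minimizer of least
norm. The algorithm of \cite{Ota} is the first pass. The cost in
\eqref{eq:pass} equals $|Y-\Phi_l\theta|^2+\lambda_l|\theta|^2$, where
column $j$ of $\Phi_l$ stacks the vectors $a_j^{(l-1)}(t)b_j$.

We use a weak notion of sparsity that ignores the overall scale. A vector
$v\in\R^M$ is \emph{concentrated on $S$} if there is $\tau>0$ such that
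\begin{equation}\label{eq:conc}
|v_i|\ge\tau\ \text{ for at least $k/2$ indices } i\in S,
\qquad \sum_{j\notin S}v_j^2\le k\tau^2 .
\end{equation}
For example, if $|v-1_S|\le\sqrt k/4$, then at most $k/4$ coordinates have
an error above $1/2$, and \eqref{eq:conc} holds with $\tau=1/2$. The
dimensions that will appear are
\[
N_D=D\,k\,(M/k)^{1/D}.
\]

\subsection{The output is a polynomial of low degree}\label{sec:degree}

For every $\lambda_l\ge0$, the vector $\theta^{(l)}$ lies in the row space
of $\Phi_l$. Therefore there are vectors $z_l(t)\in\R^N$ such that
\begin{equation}\label{eq:dual}
\theta^{(l)}_j=\sum_{t=1}^Ta^{(l-1)}_j(t)\,\big(b_j\cdot z_l(t)\big).
\end{equation}
Computing $z_l$ takes a matrix inversion. We will ignore how it was computed
and treat $z_0=Y,z_1,\dots,z_L$ as $L+1$ free blocks of $NT$ variables.
By \eqref{eq:correct}, \eqref{eq:dual} and induction, the outputs are
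polynomials whose coefficients depend only on the dictionary. Their degrees
in the successive blocks are at most
\begin{equation}\label{eq:degrees}
\begin{array}{lll}
\theta_j^{(L)}: & (2^{L-1},\dots,2,1,1), & \text{with sum } 2^L,\\[2pt]
a_j^{(L)}(t): & (2^{L},\dots,4,2,1), & \text{with sum } 2^{L+1}-1.
\end{array}
\end{equation}

\section{Sparse presence parameters limit the size of every dictionary}
\label{sec:lower}

Consider first one atom, one observation and one pass. The presence
parameters $\theta_j=(b_j\cdot z_0)(b_j\cdot z_1)$ are combinations of $N^2$
monomials, so all possible outputs lie in one subspace of dimension at most
$N^2$. If they include the indicator of every atom, then $M\le N^2$.

To see the effect of $k$, we multiply coordinates. Given an output $\theta$,
form the vector of the products $\prod_{i\in I}\theta_i$ over all sets $I$
of size $k$. The $\binom Mk$ indicators $1_S$ now become linearly
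independent, while the products involve only $\binom{N+k-1}{k}^2$ monomials.
Taking $k$-th roots gives $M=O(N^2/k)$ for $k\le N$. Counting products in
this way is a technique from arithmetic circuit complexity \cite{SS,Raz}.
To handle approximate outputs we combine it with a trace estimate of the
kind used in \cite{Wel,Alo}.

\begin{theorem}\label{thm:poly}
Let $1\le k\le M$, and let $P_1,\dots,P_M$ be vectors of real polynomials in
a variable $z$. Assume that:
\begin{enumerate}
\item $z$ consists of finitely many blocks $z_l\in\R^n$, and
\item every component of every $P_j$ has degree at most $d_l$ in $z_l$,
where the $d_l$ are positive integers.
\end{enumerate}
Put
\[
\Lambda=\prod_l\Big(e\Big(1+\frac{2n}{kd_l}\Big)\Big)^{d_l}.
\]
Then all but a fraction at most $e^{-k/2}$ of the sets $S$ of size $k$ have
the following property. For every $z$ and $\tau>0$ such that
$|P_i(z)|\ge\tau$ for at least $k/2$ indices $i\in S$,
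\begin{equation}\label{eq:main}
k+\sum_{j\notin S}\frac{|P_j(z)|^2}{\tau^2}\ \ge\ \frac{M}{15\Lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Let $s=\lceil k/2\rceil$. For each set $I$ of size $s$, let $P_I$ be the
tensor product of the $P_i$ with $i\in I$, so that
$|P_I|=\prod_{i\in I}|P_i|$. Stack all the $P_I$ into one vector $F(z)$. Its
components have degree at most $sd_l$ in $z_l$. All values of $F$ lie in the
span $W$ of its coefficient vectors, one for each monomial, and
\[
\dim W\le\prod_l\binom{n+sd_l}{sd_l}
\le\prod_l\Big(e\Big(1+\frac n{sd_l}\Big)\Big)^{sd_l}\le\Lambda^s.
\]
Take a matrix whose columns are an orthonormal basis of $W$, and let $h_I$
be the sum of the squared entries in the rows that belong to $I$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lev}
|P_I(z)|^2\le h_I\,|F(z)|^2\quad\text{for all }z,
\qquad \sum_Ih_I=\dim W\le\Lambda^s .
\end{equation}
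A uniformly random $S$ contains a given $I$ with probability at most
$(k/M)^s$. By Markov's inequality, all but a fraction at most $e^{-s}$ of
the sets $S$ satisfy
\begin{equation}\label{eq:goodS}
\sum_{I\subseteq S}h_I\le(e\Lambda k/M)^s .
\end{equation}
This condition does not involve $z$.

Fix such an $S$, and fix $z$ and $\tau$ as in the statement. Let $I$ consist
of $s$ indices of $S$ with the largest values of $|P_i(z)|$, and let
$\tau'\ge\tau$ be the smallest of these $s$ values. Then
\[
E:=\sum_{j\notin I}\frac{|P_j(z)|^2}{\tau'^2}
\le k-s+\sum_{j\notin S}\frac{|P_j(z)|^2}{\tau^2}.
\]
Every set of size $s$ is obtained from $I$ by removing $r$ indices and adding
$r$ others, for some $r$. There are $\binom sr$ choices of the removed
indices, and each removed factor is at least $\tau'$. The sum over the added
sets of $\prod_j|P_j(z)|^2/\tau'^2$ is at most $E^r/r!$. Since
$s^r/r!\le e^s$, we obtain
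\begin{equation}\label{eq:swap}
\frac{|F(z)|^2}{|P_I(z)|^2}\le\sum_{r=0}^s\binom sr\frac{E^r}{r!}
\le e^s\Big(1+\frac Es\Big)^s .
\end{equation}
Combining \eqref{eq:lev}, \eqref{eq:goodS} and \eqref{eq:swap} and taking
$s$-th roots gives
\[
s+E\ge\frac{sM}{e^2k\Lambda}\ge\frac M{15\Lambda},
\]
which implies \eqref{eq:main}.
\end{proof}

We now apply this to CPA. The observations in the next theorem are
arbitrary, so they may contain noise or novel atoms. The regularization
constants may be chosen with knowledge of $S$.

\begin{theorem}\label{thm:cpa}
Fix any dictionary and any $L\ge1$. Assume that, for more than a fraction
$e^{-k/2}$ of the sets $S$ of size $k$, some $T$ observations and some
regularization constants make $\theta^{(L)}$ concentrated on $S$. Then, with
$D=2^L$,
\begin{equation}\label{eq:cpa}
\frac Mk\le30\Big(4e\Big(1+\frac{2NT}{kD}\Big)\Big)^{D}.
\end{equation}
Moreover:
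\begin{enumerate}
\item if $D\le\frac15\log(M/k)$, then $NT\ge N_D/240$, and
\item if $L=1$, then
$M\le\min\big\{222\,(k+2NT)^2/k,\ 82\,(k+2N^2)\big\}$.
\end{enumerate}
If the assumption holds instead for the amplitude vector with entries
$(\sum_ta_j^{(L)}(t)^2)^{1/2}$, then \eqref{eq:cpa} holds with
$D=2^{L+1}-1$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:poly} to the polynomials of section \ref{sec:degree},
with $n=NT$. Some set $S$ satisfies both \eqref{eq:conc} and
\eqref{eq:main}, so $M\le30k\Lambda$. We have
\[
1+\frac{2n}{kd_l}\le\frac D{d_l}\Big(1+\frac{2n}{kD}\Big).
\]
For the first row of \eqref{eq:degrees},
\[
\sum_ld_l\log_2\frac D{d_l}=D\Big(\sum_{i=1}^Li2^{-i}+L2^{-L}\Big)\le2D.
\]
For the second row the same sum is at most
$\sum_{i=1}^{L+1}i2^{L+1-i}=2^{L+2}-L-3\le2D$. In both cases
$\prod_l(D/d_l)^{d_l}\le4^D$, which proves \eqref{eq:cpa}.

Since $4e\sqrt{30}<60$, inequality \eqref{eq:cpa} gives
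$(M/k)^{1/D}\le60(1+2NT/(kD))$. In part 1 the left side is at least
$e^5>120$, and $NT\ge N_D/240$ follows.

The first bound in part 2 is $M\le30k\Lambda$ for the degrees $(1,1)$. For
the second, write $\theta_j^{(1)}=b_j^{\top}Zb_j$ with
$Z=\sum_ty(t)z_1(t)^{\top}$. This is linear in one block of $N^2$ variables,
so we may take $\Lambda=e(1+2N^2/k)$.
\end{proof}

The presence parameters can rank the atoms correctly without being
concentrated, and ranking is the subject of Theorem 2 of \cite{Ota}. In that
situation our inequality limits the contrast between present and absent
atoms.

\begin{corollary}\label{cor:contrast}
Fix any dictionary and let $30\le\kappa\le\sqrt{M/k}$. Assume that, for more
than a fraction $e^{-k/2}$ of the sets $S$ of size $k$, some output $\theta$
of one pass and some $\tau>0$ satisfy:
\begin{enumerate}
\item $|\theta_i|\ge\tau$ for at least $k/2$ indices $i\in S$, and
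\item $|\theta_j|\le\tau/\kappa$ for all $j\notin S$.
\end{enumerate}
Then
\[
NT\ge\frac{\kappa}{240\log\kappa}\,k\log(M/k).
\]
\end{corollary}

\begin{proof}
Let $m=\lfloor\log(M/k)/(2\log\kappa)\rfloor\ge1$, so that
$k\le M\kappa^{-2m}$. Apply Theorem \ref{thm:poly} to $P_j=\theta_j^m$, with
degrees $(m,m)$ and threshold $\tau^m$. We get
$2M\kappa^{-2m}\ge M/(15\Lambda)$, and hence $\kappa\le15(1+2NT/(km))$.
Since $\kappa\ge30$, this gives $NT\ge\kappa km/60$. Finally,
$m\ge\log(M/k)/(4\log\kappa)$.
\end{proof}

\section{Dictionaries that attain the limits}\label{sec:upper}

\subsection{Exactly binary presence parameters in one pass}

An atom that is orthogonal to all the observations contributes a zero column
to $\Phi_1$, and the solution of least norm gives it the value $0$. Only the
other columns need to be independent. We arrange this with atoms that have
four nonzero entries. The proof adapts the standard union bound for sparse
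parity checks and hash tables \cite{NV,GM}.

\begin{theorem}\label{thm:exact}
Let $q=\lfloor N/4\rfloor$ and $r=\lceil k/T\rceil$, and assume that
$\max(k,2)\le M\le q^2/(500r)$. There is a dictionary of $M$ unit vectors
such that:
\begin{enumerate}
\item at most a fraction $8/q$ of the pairs of atoms are not orthogonal, and
\item for every set $S$ of $k$ mutually orthogonal atoms and Lebesgue almost
all amplitudes, one pass on the noiseless observations with $\lambda_1=0$
returns exactly $1_S$.
\end{enumerate}
If $T\ge k$, part 2 holds for every amplitude matrix $(x_i(t))$ of rank $k$.
\end{theorem}

\begin{proof}
Set aside four groups of $q$ coordinates. Atom $j$ chooses a coordinate
$\pi_g(j)$ in each group $g$, uniformly and independently. It has the value
$1/2$ at these four coordinates and $0$ elsewhere.

For $2\le m\le2q$, an \emph{obstruction} of size $m$ consists of a set $J$
of $m$ atoms and sets $U_g\subseteq V_g$ of coordinates in each group, with
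$|U_g|\le r$ and $|V_g|\le m/2$. We require that each $j\in J$ has
$\pi_g(j)\in V_g$ for all $g$ and $\pi_g(j)\in U_g$ for some $g$. There are
at most $(2eq/m)^{m/2}$ choices of $V_g$, and then at most $2^{m/2}$ choices
of $U_g$. The expected number of obstructions of size $m$ is therefore at
most
\[
\Big(\frac{eM}m\Big)^m\Big(\frac{4eq}m\Big)^{2m}
\Big(\frac{4r}q\Big(\frac m{2q}\Big)^3\Big)^m
=\Big(\frac{8e^3Mr}{q^2}\Big)^m\le3^{-m}.
\]
So an obstruction exists with probability at most $1/6$. Two atoms share a
coordinate with probability at most $4/q$, so part 1 fails with probability
at most $1/2$. Fix a dictionary that satisfies part 1 and has no obstruction.

For a set $A$ of atoms, let $\Gamma(A)$ be the set of atoms that share a
coordinate with some atom of $A$. We claim that the atoms of $\Gamma(A)$ are
linearly independent when $|A|\le r$. First, $|\Gamma(A)|<2q$. Otherwise any
$2q$ of its atoms form an obstruction, with $V_g$ the whole group and
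$U_g=\pi_g(A)$. Next, suppose that $J\subseteq\Gamma(A)$ is the support of a
nontrivial linear relation. Every coordinate used by an atom of $J$ is used
by at least two. Then $V_g=\pi_g(J)$ and $U_g=V_g\cap\pi_g(A)$ give an
obstruction. This proves the claim.

Let $S$ be a set of $k$ orthogonal atoms. Split it into sets
$S_1,\dots,S_T$ of size at most $r$, some possibly empty, and first take
$y(t)=\sum_{i\in S_t}b_i$. The entries of the atoms are nonnegative, so
$b_j\cdot y(t)\ne0$ exactly when $j\in\Gamma(S_t)$. By the claim,
$\Phi_1\theta=0$ forces $\theta$ to vanish on each $\Gamma(S_t)$. Hence the
columns of $\Phi_1$ indexed by $\Gamma(S)$ are independent. Their Gram
determinant is thus a nonzero polynomial in the amplitudes, and they are
independent for almost all amplitudes. The remaining columns are always
zero.

As in \cite{Ota}, orthogonality gives $\Phi_11_S=Y$. The solutions of
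$\Phi_1\theta=Y$ are therefore the vectors that agree with $1_S$ on
$\Gamma(S)$, and $1_S$ has the least norm among them.

Finally, the equation $\Phi_1\theta=Y$ says that
$\sum_j\theta_jb_jb_j^{\top}$ fixes each $y(t)$. Its solutions depend only on
the span of the observations, which is the same for all amplitude matrices
of rank $k$.
\end{proof}

When $N\ge160k^2$, part 1 shows that at least $90\%$ of the active sets are
orthogonal. In this range, the largest dictionary on which one pass is
exactly binary for $90\%$ of the active sets and almost all amplitudes has
order $N^2/k$ for $T=1$, and order $N^2$ for $T\ge k$. The restriction
$M\le NT$ on the exact result of \cite{Ota} can thus be relaxed by a factor
of order $N/k$, and by no more when $T=1$ or $T=k$.

\subsection{Random dictionaries and several passes}\label{sec:random}

We will choose the regularization so that each pass raises the projections
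to a higher power. Let $c_j\in\R^T$ have the entries $b_j\cdot y(t)$. For
$\eta>0$, take $\lambda_1=1/\eta$ and $\lambda_l=\eta$ for $l\ge2$. Put
$\tilde a^{(0)}=a^{(0)}$ and $\tilde a^{(l)}=a^{(l)}/\eta$ for $l\ge1$, and
build $\tilde\Phi_l$ from $\tilde a^{(l-1)}$. The normal equations show that
$\theta^{(1)}=\eta\tilde\theta^{(1)}$ and
$\theta^{(l)}=\tilde\theta^{(l)}$ for $l\ge2$, where
\[
\tilde\theta^{(l)}=(I+\eta\tilde\Phi_l^{\top}\tilde\Phi_l)^{-1}
\tilde\Phi_l^{\top}Y,
\qquad \tilde a_j^{(l)}=\tilde\theta_j^{(l)}\tilde a_j^{(l-1)}.
\]
Since $(\tilde\Phi_l^{\top}Y)_j=\tilde a_j^{(l-1)}\cdot c_j$, induction gives
\begin{equation}\label{eq:limit}
\tilde\theta_j^{(l)}\to|c_j|^{2^l},\qquad
\tilde a_j^{(l)}\to|c_j|^{2^{l+1}-2}c_j\qquad\text{as }\eta\to0,
\end{equation}
uniformly over bounded sets of observations.

\begin{theorem}\label{thm:random}
Let $M\ge2k$, $L\ge1$ and $D=2^L$. Let $B$ have independent uniform entries
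$\pm1/\sqrt N$, and let the observations be noiseless.
\begin{enumerate}
\item Fix $T$, $S$ and amplitudes with $\sum_tx_i(t)^2=1$ for each $i\in S$.
If $N\ge CN_D$, then with probability at least $0.99$ there are
regularization constants for which $\theta^{(L)}$ is concentrated on $S$.
\item Let $T=1$ and $0<\varepsilon<1$. If $N\ge C\varepsilon^{-4}N_D$, then
with probability at least $0.99$ there are $\nu_1,\dots,\nu_L>0$,
independent of the signal, such that the choice $\lambda_l=\nu_l|y|^2$
gives $|a^{(L)}-x|\le\varepsilon|x|$ for every $k$-sparse $x$ and $y=Bx$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $i\in S$ we have $\E|c_i-x_i|^2=(k-1)/N$, where $x_i=(x_i(t))_t$. By
Markov's inequality, $|c_i|>1/2$ for at least $k/2$ indices $i\in S$, except
with probability $8k/N$. Also $\E|Y|^2=k$, so $|Y|^2\le400k$ except with
probability $1/400$.

Condition on active atoms with these two properties. Khintchine's inequality
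bounds the even moments of a sum of random signs by the Gaussian ones. For
$j\notin S$ it gives
\[
\E(b_j\cdot y(t))^{2D}\le(2D-1)!!\,(|y(t)|^2/N)^D\le(D|y(t)|^2/N)^D.
\]
By the triangle inequality in $L^D$,
\[
\E\sum_{j\notin S}|c_j|^{2D}\le M(D|Y|^2/N)^D\le k\,(400/C)^D.
\]
Hence $\sum_{j\notin S}|c_j|^{2D}<k4^{-D}$, except with probability
$(1600/C)^D$. For large $C$ the three exceptional probabilities add up to
less than $0.01$. Outside these events, the vector $(|c_j|^D)_j$ satisfies
\eqref{eq:conc} with $\tau=2^{-D}$ and with strict inequalities. By
\eqref{eq:limit}, $\theta^{(L)}$ is concentrated on $S$ for small $\eta$.
This proves part 1. Part 2 is proved in the appendix.
\end{proof}

Averaging part 1 over $S$ gives a single dictionary that works for $99\%$ of
the active sets. Part 1 of Theorem \ref{thm:cpa} is therefore sharp for
bounded $T$, up to a factor that does not depend on $k$, $M$ or $L$. We can
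also count the passes needed to estimate the amplitudes.

\begin{corollary}\label{cor:passes}
Let $T=1$, $M\ge3k$ and $N=Rk\log(M/k)\le M$ with $R\ge C$. Let $L^*$ be the
least $L\ge1$ for which some dictionary has the following property: for every
$k$-sparse $x$, some regularization constants give $|a^{(L)}-x|\le|x|/4$ on
the input $Bx$. Then
\[
L^*=\log_2\frac{\log(M/k)}{\log R}+O(1),
\]
where the last term is bounded by an absolute constant.
\end{corollary}

\begin{proof}
Write $\ell=\log(M/k)$, and note that $1\le\log R\le\ell$. Choose $D=2^L$
with $2\ell/\log R\le D<4\ell/\log R$. Then $D\ge2$ and
$N_D\le4k\ell\sqrt R=4N/\sqrt R$. For large $R$, part 2 of Theorem
\ref{thm:random} applies with $\varepsilon=1/4$ and gives the upper bound.

For the lower bound, take $x=1_S$ for every $S$. The estimates are
concentrated, so \eqref{eq:cpa} holds with $D=2^{L^*+1}-1$. For $u=\ell/D$ it
gives $e^u\le120e(1+2Ru)$. Hence $u=O(\log R)$, and $2^{L^*}$ is at least a
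constant times $\ell/\log R$.
\end{proof}

\section{Two other reweighted least-squares algorithms obey similar limits}
\label{sec:irls}

IRLS with uniform initial weights starts from $W_1=I$ and computes
\[
x^{(l)}=W_lB^{\top}(BW_lB^{\top}+\lambda_lI)^{+}y,\qquad
W_{l+1}=\diag\big(w(x_j^{(l)},\epsilon_l)\big)_j,
\]
where $+$ denotes the pseudoinverse and $\epsilon_l\ge0$ is a smoothing
parameter. To minimize the L1 norm one takes
$w(u,\epsilon)=\sqrt{u^2+\epsilon^2}$ \cite{DDFG} or
$w(u,\epsilon)=\max(|u|,\epsilon)$ \cite{KMS}. A smoothed form of FOCUSS
takes $w(u,\epsilon)=u^2+\epsilon^2$ \cite{CY}.

\begin{theorem}\label{thm:irls}
Fix any dictionary with $k\le N\le M$ and one of these three rules. Assume
that, for more than a fraction $e^{-k/2}$ of the sets $S$ of size $k$, some
choice of $y$, of the $\lambda_l$ and of the $\epsilon_l$ makes $x^{(L)}$
concentrated on $S$. Put
\[
H=\frac{\log(M/(15k))}{\log(28N/k)}.
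\]
Then $L\ge H$ for the two L1 rules, and $2^L-1\ge H$ for smoothed FOCUSS.
\end{theorem}

\begin{proof}
There are $z_l\in\R^N$ with $x^{(l)}=W_lB^{\top}z_l$. We use the $L$ blocks
$(z_l,\epsilon_l)\in\R^{N+1}$ and put $P_j^{(1)}=b_j\cdot z_1$. Note that
$e(1+2(N+1)/k)\le14N/k$.

For the L1 rules, append one component at each step:
\[
P_j^{(l+1)}=(b_j\cdot z_{l+1})\,\big(P_j^{(l)},\epsilon_l\big).
\]
The vector $P_j^{(L)}$ has $L$ components, of degree at most one in each
block. By induction, $|x_j^{(L)}|$ is its Euclidean norm under the first rule
and its maximum norm under the second. In both cases
$|x_j^{(L)}|\le|P_j^{(L)}|\le\sqrt L\,|x_j^{(L)}|$. Theorem \ref{thm:poly}
gives
\[
M/k\le15(L+1)(14N/k)^L\le15(28N/k)^L.
\]

For smoothed FOCUSS, put
\[
P_j^{(l+1)}=(b_j\cdot z_{l+1})\,
\big(P_j^{(l)},\epsilon_l\big)\otimes\big(P_j^{(l)},\epsilon_l\big).
\]
Now $|x_j^{(L)}|=|P_j^{(L)}|$ and the degrees are at most
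$(2^{L-1},\dots,2,1)$. Theorem \ref{thm:poly} gives
$M/k\le30(14N/k)^{2^L-1}\le15(28N/k)^{2^L-1}$.
\end{proof}

For $k\le N=O(k\log(M/k))$ and $M/k\to\infty$, the L1 rules therefore need
$\Omega(\log(M/k)/\log\log(M/k))$ iterations to reach relative Euclidean
error $1/4$ on most of the signals $1_S$. In this regime, no choice of
dictionaries and smoothing parameters gives an estimate
$|x^{(L)}-x|\le K\mu^L|x|$ for all $k$-sparse $x$ with $K$ and $\mu<1$
independent of the dimensions.

\section{Discussion}

We have measured how much sparsity the change of geometry in CPA can
produce. Each pass doubles the degree of the presence parameters as a
polynomial in the observations and the dual variables. For a bounded number
of observations, this degree determines the required dimension up to a
constant factor in the range of Theorem \ref{thm:cpa}. Because the lower
bounds use only the degree and the number of variables, they also hold if
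the projections $b_j\cdot y(t)$ are replaced by any other fixed linear
estimates.

The bounds concern the output of the least-squares fits. Thresholding is not
a polynomial operation of low degree, and it can identify the active set in
much larger dictionaries. Our results thus do not contradict the ranking
statement of \cite{Ota}. They show that, in such dictionaries, an output of
one pass that ranks the atoms correctly is still far from sparse for most
active sets.

Three questions remain open. For intermediate $T$, our construction has on
the order of $N^2T/k$ atoms, while the bound allows $N^2\min(1,T^2/k)$. Our
upper bounds for several passes use a particular regularization schedule,
and we have not proved them for a single fixed $\lambda$. Finally, we have
not treated weights $|u|^{2-p}$ with $0<p<1$, such as the value $p=0.8$ used
for comparison in \cite{Ota}.

\section{Appendix}

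We prove part 2 of Theorem \ref{thm:random}. Put $\delta=\varepsilon/60$,
$\beta=\delta^4/16$ and $\lambda=\delta^{4(D-1)}$. For a vector $v$, we write
$v_J$ for the vector that agrees with $v$ on $J$ and is zero elsewhere.

\subsection{Estimates for the dictionary}

We use the following case of \cite[Theorem 5.39]{Ver}. There are absolute
constants $C_1,C_2$ such that an $N$ by $m$ matrix $G$ of independent uniform
signs satisfies $\big||Gv|-\sqrt N\big|\le C_1\sqrt m+u$ for all unit
vectors $v$, with probability at least $1-2e^{-u^2/C_2}$. Take $u^2$ to be a
large multiple of $m\log(eM/m)$, and take a union bound over all $m$ and all
sets of $m$ atoms. With probability at least $0.99$, for all $1\le m\le M$
and all $m$-sparse $v$,
\begin{equation}\label{eq:rip}
\big||Bv|-|v|\big|\le\rho_m|v|,\qquad
\rho_m=C_3\sqrt{\frac{m\log(eM/m)}N},
\end{equation}
where $C_3$ is absolute. Fix such a dictionary. We have
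$\log(eM/m)\le2D(M/m)^{1/(2D)}$ and $N\ge C\varepsilon^{-4}N_D$. For large
$C$ this gives
\begin{equation}\label{eq:beta}
\beta_m:=\frac{100k\rho_m^2}{m}\le\beta\Big(\frac{k^2}{Mm}\Big)^{1/(2D)}.
\end{equation}
In particular $\rho_k\le\rho_{2k}\le\sqrt2\rho_k\le1/2$.

\subsection{Estimates for the weights}

Multiplying $y$ by $\sigma>0$ and every $\lambda_l$ by $\sigma^2$ multiplies
$a^{(L)}$ by $\sigma$. The case $x=0$ is trivial, so we may assume that
$|y|^2=k$. Then $\frac23\sqrt k\le|x|\le2\sqrt k$. Let $S$ be a set of size
$k$ that contains the support of $x$, and let $c=B^{\top}y$. For every set
$J$ of size $m\ge k$,
\begin{equation}\label{eq:corr}
|(c-x)_J|\le5\rho_m|x|\le\sqrt{m\beta_m}.
\end{equation}
Indeed, suppose first that $\rho_m\le1$. The set $J\cup S$ has at most $2m$
elements, so by \eqref{eq:rip} its Gram matrix differs from the identity by
at most $2\sqrt2\rho_m+2\rho_m^2\le5\rho_m$ in operator norm. If instead
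$\rho_m>1$, the left side is at most $(1+\rho_m)|y|+|x|\le4\rho_m|x|$.

Put $g_j=c_j^{D-1}$. Rank the indices outside $S$ by decreasing $|c_j|$, and
let $V$ consist of those with rank above $k$. Split $V$ into blocks with
ranks in $(m,2m]$, where $m$ runs over the numbers $k,2k,4k,\dots$ below
$M-k$. By \eqref{eq:corr}, applied to the first $m$ indices,
$c_j^2\le\beta_m$ on the block belonging to $m$. By \eqref{eq:rip}, the atoms
of that block form a matrix whose squared norm is at most
$2+2\rho_m^2\le2+m\beta_m/k$. Using \eqref{eq:beta} and $D\ge2$, we obtain
\begin{align}
\Big\|\sum_{j\in V}g_j^2b_jb_j^{\top}\Big\|
&\le\sum_m\Big(2\beta_m^{D-1}+\frac mk\beta_m^D\Big)\notag\\
&\le\beta^{D-1}\sum_m\Big(2\Big(\frac km\Big)^{1/4}
+\Big(\frac mM\Big)^{1/2}\Big)
\le16\beta^{D-1}\le\lambda.\label{eq:tail}
\end{align}
Since the atoms are unit vectors, this also gives $g_j^2\le\lambda$ for
$j\in V$.

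\subsection{Error of the last pass}

Let $\theta$ minimize $|y-B\diag(g)\theta|^2+\lambda|\theta|^2$, and put
$\hat x=\diag(g)\theta$. Let $A=\{i\in S:|c_i|\ge\delta\}$. By
\eqref{eq:corr} with $J=S$,
\[
|x-x_A|\le\delta\sqrt k+\sqrt{k\beta}\le2\delta\sqrt k.
\]
The vector that equals $x_i/g_i$ on $A$ and is zero elsewhere therefore has
cost at most
\[
\tfrac94|x-x_A|^2+\lambda\delta^{-2(D-1)}|x|^2\le13\delta^2k.
\]
Hence $|y-B\hat x|$ and $\sqrt\lambda\,|\theta|$ are both at most
$4\delta\sqrt k$. By \eqref{eq:tail} and the bound $g_j^2\le\lambda$ on $V$,
so are $|B\hat x_V|$ and $|\hat x_V|$. The vector $\hat x-\hat x_V-x$ is
$2k$-sparse, and its image under $B$ has norm at most $8\delta\sqrt k$. By
\eqref{eq:rip} its own norm is at most $16\delta\sqrt k$. Thus
\[
|\hat x-x|\le20\delta\sqrt k\le30\delta|x|=\varepsilon|x|/2.
\]

For $L=1$ we take $\lambda_1=\lambda$, and then $a^{(1)}=\hat x$. For $L\ge2$
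we use the schedule of section \ref{sec:random} in the first $L-1$ passes and
take $\lambda_L=\eta^2\lambda$. Then $a^{(L)}$ is the value of the continuous
function
\[
(g,y)\mapsto\diag(g)^2B^{\top}\big(B\diag(g)^2B^{\top}+\lambda I\big)^{-1}y
\]
at $(\tilde a^{(L-1)},y)$, while $\hat x$ is its value at $(g,y)$. By
\eqref{eq:limit}, $\tilde a^{(L-1)}\to g$ uniformly on the compact sphere
$|y|^2=k$. A single small $\eta$ therefore gives
$|a^{(L)}-\hat x|\le\varepsilon\sqrt k/3\le\varepsilon|x|/2$ for all the
signals considered. Setting $\nu_l=\lambda_l/k$ completes the proof. \qed

\begin{thebibliography}{DDFG10}

\bibitem[ABH19]{ABH} A.~Y. Aravkin, J.~V. Burke, and D.~He. IRLS for sparse
recovery revisited: examples of failure and a remedy. arXiv:1910.07095, 2019.

\bibitem[Alo09]{Alo} N.~Alon. Perturbed identity matrices have high rank:
proof and applications. \emph{Combin. Probab. Comput.}, 18:3--15, 2009.

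\bibitem[CY08]{CY} R.~Chartrand and W.~Yin. Iteratively reweighted
algorithms for compressive sensing. In \emph{Proc. IEEE ICASSP}, 2008.

\bibitem[DDFG10]{DDFG} I.~Daubechies, R.~DeVore, M.~Fornasier, and C.~S.
G\"unt\"urk. Iteratively reweighted least squares minimization for sparse
recovery. \emph{Comm. Pure Appl. Math.}, 63:1--38, 2010.

\bibitem[Glu81]{Glu} E.~D. Gluskin. On some finite-dimensional problems of
the theory of widths. \emph{Vestnik Leningrad. Univ.}, 13:5--10, 1981.

\bibitem[GM11]{GM} M.~T. Goodrich and M.~Mitzenmacher. Invertible Bloom
lookup tables. In \emph{Proc. Allerton Conference}, 2011.

\bibitem[GR97]{GR} I.~F. Gorodnitsky and B.~D. Rao. Sparse signal
reconstruction from limited data using FOCUSS: a re-weighted minimum norm
algorithm. \emph{IEEE Trans. Signal Process.}, 45:600--616, 1997.

\bibitem[KMS21]{KMS} C.~K\"ummerle, C.~Mayrink Verdun, and D.~St\"oger.
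Iteratively reweighted least squares for basis pursuit with global linear
convergence rate. In \emph{NeurIPS}, 2021. arXiv:2012.12250.

\bibitem[NV08]{NV} A.~Naor and J.~Verstra\"ete. Parity check matrices and
product representations of squares. \emph{Combinatorica}, 28:163--185, 2008.

\bibitem[OL11]{OL} G.~H. Otazu and C.~Leibold. A corticothalamic circuit
model for sound identification in complex scenes. \emph{PLoS ONE},
6:e24270, 2011.

\bibitem[Ota17]{Ota} G.~H. Otazu. Robust method for finding sparse solutions
to linear inverse problems using an L2 regularization. arXiv:1701.00573,
2017.

\bibitem[Raz10]{Raz} R.~Raz. Elusive functions and lower bounds for
arithmetic circuits. \emph{Theory of Computing}, 6:135--177, 2010.

\bibitem[SS97]{SS} V.~Shoup and R.~Smolensky. Lower bounds for polynomial
evaluation and interpolation problems. \emph{Comput. Complexity},
6:301--311, 1997.

\bibitem[Ver12]{Ver} R.~Vershynin. Introduction to the non-asymptotic
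analysis of random matrices. In \emph{Compressed Sensing: Theory and
Applications}. Cambridge University Press, 2012.

\bibitem[Wel74]{Wel} L.~R. Welch. Lower bounds on the maximum cross
correlation of signals. \emph{IEEE Trans. Inform. Theory}, 20:397--399, 1974.

\bibitem[XHC15]{XHC} K.~Xie, Z.~He, and A.~Cichocki. Convergence analysis of
the FOCUSS algorithm. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 26,
2015. arXiv:1202.5470.

\end{thebibliography}
\end{document}
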